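# A short proof of the q-superlinear convergence of Newton iterates that converge in a direction

Claude

*Autonomous unpublished manuscript*

Jokka's theorem concerns Newton-type iterates for a Lipschitz continuous equation which converge to a point in a fixed direction. It states that the convergence is q-superlinear if all elements of the generalized Jacobian in that direction are nonsingular and a Dennis–Moré condition holds uniformly over them. This paper proves the theorem by comparing two estimates of a single scalar product. The two hypotheses are used for only one matrix, which is chosen to make the image of the limiting direction as short as possible.

**Keywords:** Newton's method, Dennis–Moré condition, q-superlinear convergence, directional generalized Jacobian, mean value theorem.

## 1. Introduction

Given a function $F:\mathbf R^n\to\mathbf R^n$, methods of Newton type seek a solution of

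$$F(x)=0 \tag{1}$$

by means of the iteration

$$x_{k+1}=x_k-V_k^{-1}F(x_k),\qquad k=0,1,\dots \tag{2}$$

For smooth $F$, the matrix $V_k$ is the Jacobian $JF(x_k)$ or an approximation to it. Suppose that the iterates converge to a point $x^*$ at which the Jacobian is nonsingular, and write $s_k=x_{k+1}-x_k$. Dennis and Moré (1974) showed that $(V_k-JF(x^*))s_k=o(\|s_k\|)$ holds exactly when $x^*$ solves (1) and the convergence is q-superlinear.

Much work has been done on equations that are not smooth. Qi and Sun (1993) studied (2) for semismooth functions, with $V_k$ in Clarke's generalized Jacobian $\partial F(x_k)$. Nonsmooth forms of the Dennis–Moré theorem were given by Ip and Kyparisis (1992), Pang and Qi (1993), Qi (1997), and Cibulka, Dontchev and Geoffroy (2015). Jokka (n.d., Theorem 3.1) treated Lipschitz continuous $F$ and iterates converging in a direction $u$. His hypotheses involve only a directional part $\partial_uF(x^*)$ of $\partial F(x^*)$.

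Jokka's proof, the only earlier one known to us, follows the scheme of Dennis and Moré. It linearizes $F$ between consecutive iterates, which requires controlling the directions of the intermediate points and passing to the limit in Carathéodory representations. It also bounds the inverses of all nearby generalized Jacobians and their convex combinations, and deduces that

$$\|F(x)-F(y)\|\ge\alpha\|x-y\|\quad\text{for } x,y \text{ near } x^*, \tag{3}$$

with some $\alpha>0$. That step (his Lemma 3.1) assumes nonsingularity throughout $\partial F(x^*)$, which is more than the theorem provides. Example 1 below satisfies the hypotheses of the theorem and violates (3).

We prove the theorem under its stated hypotheses and without either of these steps. Let $p$ be the shortest vector in $\partial_uF(x^*)u$, where $\|u\|=1$, and let $r_k=\|x_k-x^*\|$. Up to small errors, the iteration shows that $\langle p,F(x_k)\rangle$ equals $\|p\|^2(r_k-r_{k+1})$, while the mean value theorem shows that it is at least $\|p\|^2r_k$. Hence $r_{k+1}$ is negligible compared with $r_k$.

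Two ingredients have precedents. Clarke (1976) proved his inverse function theorem by separating the convex set $\partial F(x)u$ from the origin and estimating the resulting scalar function. Linearizing between a point and the solution is also standard; see, for example, Cibulka, Dontchev and Kruger (2018, Theorem 3.1). The point added here is to separate with the shortest vector and to apply the Dennis–Moré condition to a matrix that produces it. The leading terms of the two estimates then cancel.

Section 2 contains the definitions and the mean value theorem. Section 3 contains the proof, followed by two remarks and two examples.

## 2. Theoretical background

In what follows, $F:\mathbf R^n\to\mathbf R^n$ is Lipschitz continuous with constant $L$ on an open convex set $D$. Vectors carry the Euclidean norm and matrices the induced operator norm. The convex hull is denoted by $\operatorname{co}$.

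**DEFINITION 2.1** A sequence $x_k\to x$ converges *q-superlinearly* if there are numbers $c_k\to0$ such that $\|x_{k+1}-x\|\le c_k\|x_k-x\|$ for every $k$.

**DEFINITION 2.2** *Clarke (1983).* For $x\in D$, the *generalized Jacobian* is

$$\partial F(x)=\operatorname{co}\{\lim JF(z_k): z_k\to x,\ F\text{ is differentiable at each }z_k\}.$$

This set is nonempty, and its elements have norm at most $L$.

**DEFINITION 2.3** *Chaney (1982).* Let $u\ne0$. A sequence $z_k\to x$ converges *in the direction* $u$ if $z_k\ne x$ for all large $k$ and

$$\frac{z_k-x}{\|z_k-x\|}\to\frac{u}{\|u\|}.$$

**DEFINITION 2.4** *Jokka (n.d.).* For $x\in D$ and $u\ne0$, put $\partial_uF(x)=\operatorname{co}S$, where

$$S=\{\lim W_k: W_k\in\partial F(z_k),\ z_k\to x\text{ in the direction }u\}.$$

The set $S$ is bounded by $L$, nonempty by the Bolzano–Weierstrass theorem, and closed by a diagonal choice of sequences. Its convex hull $\partial_uF(x)$ is therefore nonempty and compact.

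**THEOREM 2.1** (*Mean Value Theorem*) *Lebourg (1975), Clarke (1983). Let $x,y\in D$ be distinct and let $p\in\mathbf R^n$. There are a point $z$ of the open segment $(x,y)$ and a matrix $W\in\partial F(z)$ such that*

$$\langle p,F(y)-F(x)\rangle=\langle p,W(y-x)\rangle .$$

This is Lebourg's theorem (Clarke, 1983, Theorem 2.3.7) for the real function $\langle p,F(\cdot)\rangle$, whose generalized gradient at $z$ is $\{W^{T}p:W\in\partial F(z)\}$ (Clarke, 1983, Theorem 2.6.6).

## 3. Local convergence of Newton's method

We now state and prove the main theorem.

**THEOREM 3.1** *Jokka (n.d.). Let $F:\mathbf R^n\to\mathbf R^n$ be Lipschitz continuous on an open convex set $D$. Let $\{x_k\}\subset D$ satisfy (2) with nonsingular matrices $V_k$, and let it converge to $x^*\in D$ in a direction $u\neq0$. Assume that every matrix in $\partial_uF(x^*)$ is nonsingular and that the steps $s_k=x_{k+1}-x_k$ satisfy*

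$$\lim_{k\to\infty}\ \sup_{V\in\partial_uF(x^*)}\frac{\|(V_k-V)s_k\|}{\|s_k\|}=0. \tag{4}$$

*Then $F(x^*)=0$ and the convergence is q-superlinear.*

As in the original statement, $x^*\in D$ is required by the definition of $\partial_uF(x^*)$. The quotients in (4) are defined, because a zero step would make the sequence constant from then on, contrary to Definition 2.3.

**Proof.** Normalize $\|u\|=1$ and put $r_k=\|x_k-x^*\|$. Convergence in the direction $u$ gives

$$x_k-x^*=r_ku+o(r_k),\qquad s_k=(r_{k+1}-r_k)u+o(r_k+r_{k+1}). \tag{5}$$

Choose $A$ in the compact set $\partial_uF(x^*)$ so that $\|Au\|$ is least, and put $p=Au$. Since $A$ is nonsingular, $p\ne0$. Since $p$ is the point of the convex set $\partial_uF(x^*)u$ nearest to the origin,

$$\langle p,Vu\rangle\ge\|p\|^2\quad\text{for all }V\in\partial_uF(x^*). \tag{6}$$

By (2), (4), (5) and the bound $\|s_k\|\le r_k+r_{k+1}$,

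$$F(x_k)=-V_ks_k=-As_k+o(\|s_k\|)=(r_k-r_{k+1})\,p+o(r_k+r_{k+1}). \tag{7}$$

The right side tends to zero, so $F(x^*)=0$ by continuity.

For large $k$, Theorem 2.1 now gives $z_k\in(x^*,x_k)$ and $W_k\in\partial F(z_k)$ with

$$\langle p,F(x_k)\rangle=\langle p,W_k(x_k-x^*)\rangle .$$

The vector $z_k-x^*$ is a positive multiple of $x_k-x^*$, so $z_k\to x^*$ in the direction $u$. By Definition 2.4, every cluster point of the bounded sequence $\{W_k\}$ lies in $\partial_uF(x^*)$. Thus (6) yields $\liminf\langle p,W_ku\rangle\ge\|p\|^2$, and by (5),

$$\langle p,F(x_k)\rangle\ge\|p\|^2r_k-o(r_k). \tag{8}$$

Take the scalar product of (7) with $p$ and compare it with (8). The terms $\|p\|^2r_k$ cancel, leaving

$$\|p\|^2r_{k+1}\le o(r_k+r_{k+1}).$$

Hence $r_{k+1}/(r_k+r_{k+1})\to0$, that is, $r_{k+1}/r_k\to0$. No $r_k$ vanishes, since otherwise $F(x^*)=0$ and (2) would give $s_k=0$. So Definition 2.1 holds with $c_k=r_{k+1}/r_k$. ■

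**REMARK 3.1** The nonsingularity assumption on $\partial_uF(x^*)$ and condition (4) were used only through

$$Au\ne0,\qquad \|(V_k-A)s_k\|=o(\|s_k\|). \tag{9}$$

Theorem 3.1 therefore remains true if these two assumptions are replaced by (9) for one matrix $A$ that minimizes $\|Vu\|$ over $V\in\partial_uF(x^*)$.

**REMARK 3.2** The mean value inclusion quoted by Jokka,

$$F(y)-F(x)\in\operatorname{co}\partial F([x,y])(y-x),$$

can be used in place of Theorem 2.1. Put $y_k=x^*+(x_k-x^*)/k$. A convex combination of real numbers is at least the smallest of them, so there are $z_k\in[y_k,x_k]$ and $W_k\in\partial F(z_k)$ with

$$\langle p,F(x_k)-F(y_k)\rangle\ge\langle p,W_k(x_k-y_k)\rangle .$$

Both $y_k-x^*$ and $F(y_k)$ are $o(r_k)$, and (8) follows as before.

Our first example shows that the hypotheses of Theorem 3.1 do not imply (3).

**Example 1.** Let $D=(-1,1)$ and

$$F(x)=\begin{cases}x+x^2,&x\ge0,\\ 0,&x<0.\end{cases}$$

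Take $x_0\in(0,1)$ and $V_k=F'(x_k)=1+2x_k$. Then $x_{k+1}=x_k^2/(1+2x_k)$, so $x_k\to0$ in the direction $u=1$. We have $\partial_uF(0)=\{1\}$ and $V_k\to1$, and all hypotheses of Theorem 3.1 hold. However, $\partial F(0)=[0,1]$ contains a singular element, and (3) fails for any two distinct negative points.

The second example shows that (9) is strictly weaker than the original assumptions, and that $A$ cannot be an arbitrary element of $\partial_uF(x^*)$.

**Example 2.** Let $E=\bigcup_{j\ge1}[2^{-j},2^{-j}+4^{-j}]$, let $\chi_E$ be its indicator function, and put

$$F(x)=x+\int_0^x\chi_E(t)\,dt .$$

Then $F(x)=x+O(x^2)$ near $0$. For $u=1$ we have $\partial_uF(0)=[1,2]$, so $A=1$. Every sequence that decreases strictly to $0$ satisfies (2) with

$$V_k=\frac{F(x_k)}{x_k-x_{k+1}}=\frac{1+O(x_k)}{1-x_{k+1}/x_k}.$$

For $x_k=1/(k+1)!$ we get $V_k\to1$, so (9) holds although (4) fails. For $x_k=2^{-k}$ we get $V_k\to2$. In that case (9) holds with the element $2\in\partial_uF(0)$ in place of $A$, yet the convergence is only linear.

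## References

- CHANEY R.W. (1982) Second-Order Sufficiency Conditions for Nondifferentiable Programming Problems. *SIAM Journal on Control and Optimization*, 20, 20–33.
- CIBULKA R., DONTCHEV A.L., GEOFFROY M.H. (2015) Inexact Newton Methods and Dennis–Moré Theorems for Nonsmooth Generalized Equations. *SIAM Journal on Control and Optimization*, 53, 1003–1019.
- CIBULKA R., DONTCHEV A.L., KRUGER A.Y. (2018) Strong Metric Subregularity of Mappings in Variational Analysis and Optimization. *Journal of Mathematical Analysis and Applications*, 457, 1247–1282; arXiv:1701.02078.
- CLARKE F.H. (1976) On the Inverse Function Theorem. *Pacific Journal of Mathematics*, 64, 97–102.
- CLARKE F.H. (1983) *Optimization and Nonsmooth Analysis*. Wiley, New York.
- DENNIS J.E., MORÉ J.J. (1974) A Characterization of Superlinear Convergence and Its Application to Quasi-Newton Methods. *Mathematics of Computation*, 28, 549–560.
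- IP C.-M., KYPARISIS J. (1992) Local Convergence of Quasi-Newton Methods for B-Differentiable Equations. *Mathematical Programming*, 56, 71–89.
- JOKKA T.Y. (n.d.) *On the q-Superlinear Convergence of Newton's Method for Solving Nonsmooth Equations*. Institute of Mathematics, University of Łódź.
- LEBOURG G. (1975) Valeur moyenne pour gradient généralisé. *Comptes Rendus de l'Académie des Sciences de Paris, Série A*, 281, 795–797.
- PANG J.S., QI L. (1993) Nonsmooth Equations: Motivation and Algorithms. *SIAM Journal on Optimization*, 3, 443–465.
- QI L. (1997) On Superlinear Convergence of Quasi-Newton Methods for Nonsmooth Equations. *Operations Research Letters*, 20, 223–228.
- QI L., SUN J. (1993) A Nonsmooth Version of Newton's Method. *Mathematical Programming*, 58, 353–367.
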